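# Optimal Constant Regret for Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm and Tschiatschek [2025] proved that constant regret is achievable in low-rank Markov decision processes (MDPs). Their result requires UniSOFT representations and knowledge of the minimal gap $\Delta_{\min}$ and the minimal optimal occupancy $d^\star_{\min}$, and it scales as $(\Delta_{\min}d^\star_{\min})^{-8}$. We remove these requirements and determine the optimal rate. For horizon $H$, rank $d$, $A$ actions, a model class $\mathcal M$ and a unique optimal policy, our algorithm has total regret
$$\tilde O\Big(\frac{NA}{\Delta_{\min}}+NA\log|\mathcal M|+\frac{HdA\log|\mathcal M|}{\Delta_{\min}}\Big)$$
with high probability. Here $N\le H/d^\star_{\min}$ counts the states that the optimal policy visits. The algorithm is optimal in every episode after the first $\tilde O(HdA\log|\mathcal M|/(d^\star_{\min}\Delta_{\min}^2))$. Our lower bounds match all three regret terms and this number of episodes up to logarithmic factors.

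## 1 INTRODUCTION

In a low-rank MDP, the transition operator factors through two unknown $d$-dimensional embeddings [Agarwal et al., 2020]. The agent has to learn a representation while it explores, and it can do so at a cost that is independent of the number of states. When actions are separated by a gap, one hopes that the agent eventually stops making mistakes altogether.

Sturm and Tschiatschek [2025, Theorem 4.3] confirmed this for their algorithm UNISREP-UCB+. With high probability, its regret is at most
$$\tilde O\Big(\frac{H^8d^8A^4}{(\alpha\lambda^\star_{\max})^4(\Delta_{\min}d^\star_{\min})^8}\Big).\tag{1}$$
The algorithm needs $\Delta_{\min}$ and $d^\star_{\min}$ as inputs. The parameters $\alpha$ and $\lambda^\star_{\max}$ come from an assumption that accurate models admit non-redundant UniSOFT features, meaning that the features seen by the optimal policy span $\mathbb R^d$. As the authors note, in finite MDPs this forces the optimal policy to visit every reachable state. No matching lower bound is given. This leaves the following question.

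*What is the optimal constant regret in low-rank MDPs, and can it be reached without good representations or prior knowledge of the instance?*

We answer both parts. Our contributions are as follows.

- We give an algorithm, DEFER-MLE, with constant regret that needs neither UniSOFT features nor any instance parameter (Theorem 4.1). Its regret depends on how many states the optimal policy visits and not on their probabilities. This number never multiplies the rank or $\log|\mathcal M|/\Delta_{\min}$.
- We bound the last episode in which the algorithm is sub-optimal. The dependence $(\Delta_{\min}d^\star_{\min})^{-8}$ becomes $\Delta_{\min}^{-2}(d^\star_{\min})^{-1}$ (Theorem 4.2).
- We show that both results are optimal up to logarithmic factors, jointly in $H$, $d$, $A$, $N$, $\log|\mathcal M|$ and the gap (Theorem 5.1).

## 2 RELATED WORK

**Linear MDPs** With known features, Papini et al. [2021] obtained constant regret under UniSOFT. Zhang et al. [2024] obtained constant high-probability regret without that condition.

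**Low-Rank MDPs** Agarwal et al. [2020] and Uehara et al. [2022] gave sample complexity bounds based on maximum likelihood estimation (MLE). Huang and Cheng [2026] recently attained the near-optimal rate $\tilde O(\mathrm{poly}(H)dA\log|\mathcal M|/\epsilon^2)$ for finding an $\epsilon$-optimal policy. Regret of order $\sqrt T$ is known under low Bellman rank [Dong et al., 2020] and under coverability [Xie et al., 2023].

Combining the potential argument of Xie et al. with optimistic MLE [Liu et al., 2023] already improves (1) to $\tilde O(HdA\log|\mathcal M|/(\Delta_{\min}d^\star_{\min}))$. This is the strongest bound we can derive from existing methods. We record it as a baseline in Lemma 4.1 and do not count it as a contribution.

**Contextual Bandits and Tabular MDPs** Even in contextual bandits, a gap alone does not give logarithmic regret that is polynomial in the log-size of the function class. Foster et al. [2021] characterize the missing factor by disagreement coefficients, which multiply $A\log|\mathcal F|/\Delta$ in their bounds. In tabular MDPs, Dann et al. [2021] showed that small gaps away from the optimal policy need not be costly.

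Our algorithm borrows two ideas. Learning only where the surviving hypotheses disagree goes back to Cohn et al. [1994]. Passing through decided states, and taking the action with the widest confidence interval at undecided ones, is due to Xu et al. [2021] in the tabular case.

## 3 PRELIMINARIES

**Notation** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. For a measure $m$, we write $mf=\int f\,dm$. The symbol $\lesssim$ hides absolute constants. In our results, $\tilde O$ also hides logarithms of the problem parameters and of $1/\delta$, but never a factor $\log T$ or $\log|\mathcal M|$.

An episodic MDP has a standard Borel state space $\mathcal S$, actions $[A]$ with $A\ge2$, horizon $H$ and initial distribution $d_1$. The rewards $r_h\ge0$ are known and satisfy $\sum_h\sup_{s,a}r_h(s,a)\le1$. A *model* $M$ consists of transition densities $P^M_h(\cdot|s,a)$, $h<H$, with respect to a fixed $\sigma$-finite measure.

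We write $V^{M,\pi}_h$ for the value of a policy $\pi$ in $M$. We write $V^M_h,Q^M_h$ for the optimal values and $\pi^M$ for the greedy policy, with ties broken by the smallest index. For the true model $M^\star$ we use $P^\star,V^\pi,Q^\pi,V^\star,Q^\star$. For a triple $x=(h,s,a)$ we abbreviate $Q^M(x)=Q^M_h(s,a)$, and similarly for other functions. The gap of $x$ is $\Delta(x)=V_h^\star(s)-Q^\star(x)$.

In episode $t$ the agent runs a policy $\pi_t$, which may depend on the history within the episode, and observes one trajectory. The regret is
$$\mathcal R(T)=\sum_{t=1}^T\mathbb E_{s\sim d_1}\big[V_1^\star(s)-V_1^{\pi_t}(s)\big],\qquad \mathcal R(\infty)=\sup_T\mathcal R(T).$$
The *critical episode* $\tau$ is the last episode in which $\pi_t$ is sub-optimal.

### 3.1 STRUCTURAL ASSUMPTIONS

**Assumption 3.1** (Low rank and realizability). *The agent knows a finite class $\mathcal M$ that contains $M^\star$. For each $h<H$, we have $P^\star_h(s'|s,a)=\langle\phi_h^\star(s,a),\mu_h^\star(s')\rangle$ for unknown maps into $\mathbb R^d$ with $\|\phi_h^\star\|_2\le1$.*

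The function spaces $\Phi,\Psi$ of Sturm and Tschiatschek give such a class with $|\mathcal M|\le|\Phi||\Psi|$. For a failure probability $\delta\in(0,1)$, we set $L=\log(8|\mathcal M|/\delta)$.

### 3.2 INSTANCE-DEPENDENT PROPERTIES

Let $\mathcal S_1^\star$ be the support of $d_1$. Let $\mathcal S^\star_{h+1}$ be the union of the supports of $P_h^\star(\cdot|s,a)$ over all $s\in\mathcal S_h^\star$ and all actions $a$ that are optimal at $(h,s)$.

**Assumption 3.2** (Finite optimal support). *$N:=\sum_{h=1}^H|\mathcal S_h^\star|$ is finite.*

**Assumption 3.3** (Unique optimal actions). *For each $h$, every $s\in\mathcal S_h^\star$ has exactly one optimal action.*

These follow from the occupancy and uniqueness assumptions behind (1). Sub-optimal actions may still lead to infinitely many states.

Let $\mathcal X=\{(h,s,a):s\in\mathcal S^\star_h,\ a\in[A]\}$, so that $|\mathcal X|=NA$. Let $\Delta_\star$ be the smallest positive gap in $\mathcal X$, or $1$ if there is none. It is at least the global minimal gap $\Delta_{\min}$. Let $p=d^\star_{\min}$ be the smallest positive probability with which an optimal deterministic Markov policy visits a state at a given step. Under Assumption 3.3 we have $N\le H/p$, while $p$ can be arbitrarily small for fixed $N$.

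## 4 INSTANCE-DEPENDENT REGRET BOUNDS

### 4.1 ALGORITHM

Optimistic MLE commits to a model at the start of each episode. DEFER-MLE postpones this choice until the surviving models disagree about what to do.

Given a set $\mathcal M_k$ of surviving models, define the *plausible actions* and their *widths* by
$$\mathcal A_k(h,s)=\{\pi^M_h(s):M\in\mathcal M_k\},\qquad w_k(x)=\max_{M\in\mathcal M_k}Q^M(x)-\min_{M\in\mathcal M_k}Q^M(x).$$
We call $(h,s)$ *open* if it has at least two plausible actions and one of them has width greater than $\varepsilon$. Otherwise it is *closed*. The tolerance $\varepsilon$ is zero except in Theorem 4.3.

**Algorithm 1** DEFER-MLE

*Input:* $\mathcal M$, $\delta$, $\varepsilon\ge0$. Set $k=1$ and $\mathcal M_1=\mathcal M$. In each episode:

1. While the current state is closed, play its smallest plausible action. If the episode ends this way, update nothing.
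2. At the first open state $(h,s)$, begin *probe* $k$. Choose $a\in\mathcal A_k(h,s)$ of largest width, and set $x_k=(h,s,a)$ and $h_k=h$.
3. Choose $M_k^+\in\arg\max_{M\in\mathcal M_k}Q^M(x_k)$. Play $a$, and then follow $\pi^{M_k^+}$ until the episode ends.
4. Let $\mathcal M_{k+1}$ consist of the models in $\mathcal M_k$ that pass tests (2) and (3). If there are none, keep $\mathcal M_k$. Increase $k$ by one.

**Likelihood Test** Let $\ell_k(M)$ be the log-likelihood of the transitions made from steps $h_l+1,\dots,H-1$ in all probes $l\le k$. We require
$$\ell_k(M)\ge\max_{M'\in\mathcal M}\ell_k(M')-L.\tag{2}$$

**Bellman Test** Let $n$ be the number of probes at $x_k$ so far, including probe $k$. Let $\hat P$ be the empirical distribution of the $n$ next states observed at $x_k$ in these probes. With $\iota_k=\log(16k^2/\delta)$, we require
$$\big|Q^M(x_k)-r(x_k)-\hat PV^M_{h_k+1}\big|\le\sqrt{\iota_k/n}.\tag{3}$$

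### 4.2 ANALYSIS

We begin with the baseline.

**Lemma 4.1** (Baseline). *Suppose Assumptions 3.1 and 3.2 hold. With probability at least $1-\delta$, optimistic MLE as specified in Appendix A satisfies $\mathcal R(\infty)=\tilde O(HdAL/(p\Delta_\star))$.*

This bound pays the full cost of representation learning $1/p$ times. Our main result pays it once.

**Theorem 4.1** (Constant regret). *Suppose Assumptions 3.1–3.3 hold, and let $\Lambda=\log(HdANL/\Delta_\star)$. With probability at least $1-\delta$, DEFER-MLE with $\varepsilon=0$ satisfies*
$$\mathcal R(\infty)\lesssim\Lambda\Bigg[\sum_{x\in\mathcal X:\Delta(x)>0}\frac{\Lambda+\log(1/\delta)}{\Delta(x)}+NAL+\frac{HdAL}{\Delta_\star}\Bigg].$$
*In particular,*
$$\mathcal R(\infty)=\tilde O\Big(\frac{NA}{\Delta_\star}+NAL+\frac{HdAL}{\Delta_\star}\Big).\tag{4}$$

Since $N\le H/p$, the bound (4) improves on the baseline by a factor of at least $\min\{dL,\,d/\Delta_\star,\,1/p\}$, up to logarithms. Taking $\delta=1/T$ gives $\mathbb E[\mathcal R(T)]=O(\log T\log\log T)$ on each fixed instance. The expected regret bound of Sturm and Tschiatschek [2025, Theorem 4.2] is polynomial in $T$.

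The occupancy $p$ affects only how long it takes to incur this regret.

**Theorem 4.2** (Critical episode). *Under the conditions of Theorem 4.1, and on the same event,*
$$\tau\lesssim\Lambda^3\,\frac{HdAL}{p\,\Delta_\star^2}.$$

Ties between optimal actions can be handled when a lower bound on the gap is available.

**Theorem 4.3** (Multiple optimal policies). *Suppose Assumptions 3.1 and 3.2 hold and $0<2\varepsilon<\Delta_\star$. With probability at least $1-\delta$, DEFER-MLE satisfies (4) with $\varepsilon$ in place of $\Delta_\star$.*

### 4.3 TECHNICAL CHALLENGES

Choosing a model after seeing a state breaks the usual coverability argument at that state, because the model can be chosen to be wrong exactly there. We therefore make this choice once per episode. All earlier actions are optimal, so the choice always takes place in $\mathcal X$. All later states are drawn after the choice, so one potential argument covers the remaining steps of all probes together.

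The transition at the probed triple remains. Estimating it by likelihood alone would cost $L/\Delta_\star$ for each triple. Test (3) has a radius without $L$, because only the true model has to pass it. We do need concentration uniformly over the class, but only for nonnegative value differences, where a multiplicative bound costs about $L/n$ instead of $\sqrt{L/n}$ (Lemma B.2). This replaces $NAL/\Delta_\star$ by $NA/\Delta_\star+NAL$.

## 5 MORE ON THE THREE TERMS

Each term in (4) is necessary. Call an algorithm *consistent* on a class if, under every model in the class, it has $\mathcal R(T)=o(T)$ with probability at least $0.9$.

**Theorem 5.1** (Lower bounds). *There is an absolute constant $c>0$ with the following property. Let $A,S\ge2$, $d\ge6$ and $H\ge2\log_2d+8$ be integers. Let $0<\Delta_0\le1/64$ and $L_0\ge100\log(HdAS)$. Then there are three model classes, each of size at most $e^{L_0}$, such that:*

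- *every model has rank at most $d$, satisfies Assumptions 3.2 and 3.3, and has all positive gaps at least $\Delta_0$;*
- *each class contains a model $M_0$ with $p=1/S$ and $N\le SH$;*
- *under $M_0$, every algorithm that is consistent on the class satisfies, with probability at least $1/2$ and for the three classes respectively,*

$$\mathcal R(\infty)\ge c\,\frac{SHA}{\Delta_0},\qquad \mathcal R(\infty)\ge c\,\frac{SHA\,L_0}{\log(SHA)},\qquad \mathcal R(\infty)\ge c\,\frac{HdA\,L_0}{\Delta_0}.$$
*In the third class, the same event also gives $\tau\ge c\,HdAL_0/(p\Delta_0^2)$.*

The largest of three terms is at least a third of their sum. Hence, for constant $\delta$, no guarantee for all instances in terms of these parameters can improve on (4) or Theorem 4.2 by more than logarithmic factors.

## 6 DISCUSSION

### 6.1 COMPARISON WITH THE LITERATURE

Table 1 compares the guarantees when the optimal policy is unique. Its second row runs a PAC algorithm to an accuracy of order $p\Delta$ and then commits to the resulting policy.

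*Table 1: High-probability constant regret, omitting logarithms, with $\Delta=\Delta_{\min}$. The first row also omits powers of $L$.*

| Method | UniSOFT | Must know | Regret |
|---|---|---|---|
| UNISREP-UCB+ | yes | $\Delta,p$ | $H^8d^8A^4/((\alpha\lambda^\star_{\max})^4(p\Delta)^8)$ |
| Commit at the PAC rate of Huang and Cheng [2026] | no | $\Delta,p$ | $\mathrm{poly}(H)\,dAL/(p\Delta)^2$ |
| Optimistic MLE (Lemma 4.1) | no | nothing | $HdAL/(p\Delta)$ |
| DEFER-MLE (Theorem 4.1) | no | nothing | $NA/\Delta+NAL+HdAL/\Delta$ |
| Lower bound (Theorem 5.1) | | | $NA/\Delta+NAL+HdAL/\Delta$ |

For example, fix $H,d,A$ and let $L=1/\Delta=1/p=n$. The four upper bounds are then of order at least $n^{16}$, and of order $n^5$, $n^3$ and $n^2$.

### 6.2 LIMITATIONS

**Computation** Our results are statistical. DEFER-MLE enumerates $\mathcal M$ and uses the optimal values of each model, whereas UNISREP-UCB+ accesses the class through an optimization oracle.

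**Ties** With ties and no lower bound on the gap, we prove only the rate of Lemma 4.1.

**Scope of the Lower Bounds** Theorem 5.1 concerns general finite classes, and it allows the algorithm to know $\Delta_0$. It does not exclude better rates for classes that are products over steps, for UniSOFT instances, or for algorithms that are told $p$.

## 7 CONCLUSION & FUTURE WORK

Constant regret in low-rank MDPs has a tabular cost on the support of the optimal policy and a single representation-learning cost outside it. Deferring optimism to the first disagreement attains both at the optimal rate, up to logarithms. It remains open whether an MLE oracle suffices for this rate, and whether ties can be handled at this rate without a tolerance.

# Supplementary Material

Appendix A controls the model error and proves the baseline. Appendix B proves Theorems 4.1 and 4.3, Appendix C proves Theorem 4.2, and Appendix D proves Theorem 5.1. Appendix E proves three standard tools. We first fix notation and a good event.

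Let $\mathcal F_{t-1}$ be the history before episode $t$, including the choice of $\pi_t$. Let $\mathcal G_k$ be the history just after $x_k$ and $M_k^+$ are chosen. Variables attached to probes that never occur are set to zero. For $z=(h,s,a)$ with $h<H$, put
$$\rho_M(z)=1-\int\sqrt{P^M_h(s'|s,a)P_h^\star(s'|s,a)}\,ds',\qquad f_M(z)=\mathrm{TV}\big(P_h^M(\cdot|s,a),P_h^\star(\cdot|s,a)\big).$$
Both lie in $[0,1]$, and $f_M^2\le2\rho_M$. For probe $k$ we use the following quantities.

- $M_k^-$ minimizes $Q^M(x_k)$ over $\mathcal M_k$. We set $w_k=w_k(x_k)$ and $f_k=f_{M_k^+}+f_{M_k^-}$.
- For $h_k<i<H$, $z_{k,i}$ is the triple visited at step $i$.
- $m_k$ is the sum, over $h_k<i<H$, of the conditional laws of $z_{k,i}$ given the history through the action at step $i-1$.
- $e_k=\mathbb E[\sum_if_k(z_{k,i})\mid\mathcal G_k]=\mathbb E[m_kf_k\mid\mathcal G_k]$.
- $R_k=V^\star_h(s)-Q^{\pi}(x_k)\in[0,1]$, where $x_k=(h,s,a)$ and $\pi=\pi^{M_k^+}$.

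Let $X_t=R_k$ if episode $t$ contains probe $k$, and let $X_t=0$ if it contains no probe. Let $I_t$ indicate that episode $t$ contains a probe. Set $\lambda=\log(48|\mathcal M|^2NA/\delta)$ and $C=2HdA$.

The event $\mathcal E$ is the intersection of the following statements, each taken over all $M\in\mathcal M$ and all indices.

- **(E1)** $\ell_k(M)\le\ell_k(M^\star)+L$.
- **(E2)** $\sum_{l\le k}\sum_i\rho_M(z_{l,i})\le\frac12(\ell_k(M^\star)-\ell_k(M))+L$.
- **(E3)** $\sum_{l\le k}m_l\rho_M\le2\sum_{l\le k}\sum_i\rho_M(z_{l,i})+2L$.
- **(E4)** $\sum_{k=k_0}^{k_1}e_k\le2\sum_{k=k_0}^{k_1}m_kf_k+4H\iota_{k_0}$.
- **(E5)** $M^\star$ always passes test (3).
- **(E6)** Let $x=(h,s,a)\in\mathcal X$ with $h<H$, let $P=P^\star_h(\cdot|s,a)$, and let $\hat P$ be the empirical next-state law of the first $n$ probes at $x$. Then $\hat Pf\le2Pf+\lambda/n$ and $Pf\le2\hat Pf+2\lambda/n$ whenever $f$ is one of
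$$(V^M_{h+1}-V^{M'}_{h+1})_+,\qquad(V_{h+1}^M-V_{h+1}^{\pi^M})_+,\qquad V^\star_{h+1}-V_{h+1}^{\pi^M}\qquad(M,M'\in\mathcal M).$$
- **(E7)** $\sum_{t\le T}\mathbb E[X_t|\mathcal F_{t-1}]\le2\sum_{t\le T}X_t+2L$.
- **(E8)** If $t_0$ is the first episode that uses $\mathcal M_{k_0}$, then $\sum_{t=t_0}^{t_1}\mathbb E[I_t|\mathcal F_{t-1}]\le2\sum_{t=t_0}^{t_1}I_t+2\iota_{k_0}$.

**Lemma 0** (Good event). *$\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, we have $M^\star\in\mathcal M_k$ for all $k$.*

*Proof.* We show that each statement fails with probability at most $\delta/8$.

For (E1), apply Ville's inequality to the likelihood ratio and take a union bound over $M$. For (E2), do the same with $\exp(\frac12(\ell_k(M)-\ell_k(M^\star))+\sum_{l,i}\rho_M(z_{l,i}))$. This is a supermartingale, since each transition contributes a factor of conditional mean $(1-\rho_M)e^{\rho_M}\le1$.

Statements (E3), (E6) and (E7) follow from Lemma E.1, with union bounds over $|\mathcal M|$, $6|\mathcal M|^2NA$ and $1$ events. For (E4) and (E8), apply Lemma E.1 to $m_kf_k/(2H)$ and to $I_t$, once for each $k_0$, and use $\sum_{k_0}e^{-\iota_{k_0}}\le\delta/8$.

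For (E5), number the distinct probed triples in order of first appearance. At the $j$-th triple, the successive variables $V^\star_{h+1}(s')-P^\star_hV^\star_{h+1}(s,a)$ are martingale differences with conditional range at most one. If its $n$-th probe is probe $k$, then $j,n\le k$, so $\iota_k\ge\log(16jn/\delta)$. By the Azuma–Hoeffding inequality, the total failure probability is at most $\sum_{j,n}2(\delta/(16jn))^2\le\delta/8$.

Finally, (E1) and (E5) say that $M^\star$ passes both tests. ∎

## A MODEL ERROR AND THE BASELINE

**Lemma A.1.** *On $\mathcal E$, any $K$ consecutive probes $k_0,\dots,k_1$ satisfy*
$$\sum_{k=k_0}^{k_1}e_k\le8C+4H\iota_{k_0}+18\sqrt{CLK\log K}.$$

*Proof.* Let $M\in\mathcal M_k$. Test (2) and (E2) give $\sum_{l<k}\sum_i\rho_M(z_{l,i})\le3L/2$. By (E3), $\sum_{l<k}m_lf_M^2\le2\sum_{l<k}m_l\rho_M\le10L$. Hence $\sum_{l<k}m_lf_k^2\le40L$.

Let $\nu$ be the measure on triples whose restriction to step $h$ is $\nu_h$ from Lemma E.2 times the counting measure on actions. It has mass at most $C$, and $m_k\le\nu$ for every $k$. Lemma E.3 gives $\sum_{k=k_0}^{k_1}m_kf_k\le4C+\sqrt{80CLK\log K}$. The claim follows from (E4). ∎

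We also use the simulation inequality. For a Markov policy $\pi$,
$$|V_h^{M,\pi}(s)-V_h^\pi(s)|\le\mathbb E^{\pi}\Big[\sum_{i=h}^{H-1}f_M(i,s_i,a_i)\,\Big|\,s_h=s\Big],\tag{5}$$
where the expectation is under $M^\star$. Indeed, the difference telescopes into the expected sum of the terms $(P_i^M-P_i^\star)V_{i+1}^{M,\pi}(s_i,a_i)$, and all values lie in $[0,1]$.

*Proof of Lemma 4.1.* Optimistic MLE treats every episode as a probe with $h_k=0$ and uses only test (2). It plays $\pi^{M_k^+}$, where $M_k^+$ maximizes $\mathbb E_{d_1}V^M_1$ over $\mathcal M_k$. Take $f_k=f_{M_k^+}$.

Whether episode $k$ is sub-optimal is determined before it starts. Thus, with probability at least $1-\delta$, (E1)–(E3) hold and (E4) holds along the subsequence of sub-optimal episodes. By optimism and (5), the regret of episode $k$ is at most $e_k$. If $K\ge1$ of the first $T$ episodes are sub-optimal, the proof of Lemma A.1 applied to them gives
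$$\mathcal R(T)\lesssim CL+\sqrt{CLK\log K}.$$

Now consider the first step at which a sub-optimal deterministic Markov policy takes a sub-optimal action with positive probability. Its state distribution at that step is that of an optimal policy, so it loses at least $p\Delta_\star$. Therefore $Kp\Delta_\star\le\mathcal R(T)$. The two inequalities imply $\log K\lesssim\log(CL/(p\Delta_\star))$, and then $\mathcal R(T)=\tilde O(CL/(p\Delta_\star))$ uniformly in $T$. ∎

## B CONSTANT REGRET

We prove Theorems 4.1 and 4.3 together. We work on $\mathcal E$ and assume $0\le2\varepsilon<\Delta_\star$. Let $\Delta^{(2)}(h,s)$ be the second smallest of the $A$ gaps at $(h,s)$, counted with multiplicity. For $x=(h,s,a)\in\mathcal X$, define
$$\gamma(x)=\max\{\Delta(x),\,\Delta^{(2)}(h,s),\,2\varepsilon\},\qquad\gamma_{\min}=\min_{x\in\mathcal X}\gamma(x).$$
In both theorems, $0<\gamma(x)\le1$.

**Lemma B.1** (Probes start on the optimal support). *Almost surely, all actions taken in step 1 of the algorithm are optimal. Every probe satisfies $x_k\in\mathcal X$ and $\gamma(x_k)\le2w_k$. The regret of episode $t$ equals $\mathbb E[X_t|\mathcal F_{t-1}]$.*

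*Proof.* Fix $(h,s)$, and let $\bar w$ be the largest width of a plausible action there. The action $a^\star=\pi^{M^\star}_h(s)$ is plausible. Any plausible action $a=\pi^M_h(s)$ has $Q^M_h(s,a)\ge Q^M_h(s,a^\star)$, so
$$\Delta(h,s,a)\le[Q_h^\star(s,a^\star)-Q_h^M(s,a^\star)]+[Q_h^M(s,a)-Q_h^\star(s,a)]\le2\bar w.$$

Suppose $s\in\mathcal S^\star_h$ is closed. Then either $a^\star$ is the only plausible action, or all plausible actions have gap at most $2\varepsilon<\Delta_\star$. In both cases all plausible actions are optimal. By induction on $h$, the trajectory stays in the sets $\mathcal S_h^\star$ up to and including the first open state.

At that state, $w_k=\bar w>\varepsilon$. At least two actions, including the chosen one, have gap at most $2\bar w$. This gives $\gamma(x_k)\le2w_k$.

The regret of an episode is the expected sum of the gaps along its trajectory. These vanish before the probe, and the remaining gaps have conditional expected sum $R_k$ given $\mathcal G_k$. ∎

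Let $n_k$ be the number of probes at $x_k$ before probe $k$, and define
$$y_k=\frac{\iota_k/\gamma(x_k)+\lambda}{\max\{n_k,1\}}+e_k.$$

**Lemma B.2** (One probe). *We have $w_k\le8y_k$ and $R_k\le32y_k$.*

*Proof.* If $n_k=0$, then $y_k\ge1$ and both claims hold. Otherwise, drop the index $k$ and let $x=(h,s,a)$, $\pi=\pi^{M^+}$ and $b=\sqrt{\iota/n}$. Let $P$ and $\hat P$ be as in (E6). All state-value functions below are at step $h+1$.

The surviving sets are nested, so each surviving model passed the most recent test at $x$. Thus
$$|Q^M(x)-r(x)-\hat PV^M|\le b\qquad\text{for }M\in\{M^+,M^-,M^\star\}.\tag{6}$$
Since $V^{M^+}=V^{M^+,\pi}$ and $V^{M^-}\ge V^{M^-,\pi}$, inequality (5) gives
$$P(V^{M^+}-V^{M^-})_+\le e,\qquad P(V^{M^+}-V^\pi)_+\le e.\tag{7}$$

*Width.* By (6), (E6) and (7),
$$w\le2b+\hat P(V^{M^+}-V^{M^-})_+\le2b+2e+\lambda/n.$$
Lemma B.1 gives $w\ge\gamma(x)/2$, so
$$2b\le\frac w2+\frac{2b^2}{w}\le\frac w2+\frac{4\iota}{n\gamma(x)}.\tag{8}$$
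Hence $w\le8\iota/(n\gamma(x))+4e+2\lambda/n\le8y$.

*Regret.* Since $Q^\star(x)\le Q^{M^+}(x)$, (6) gives $\hat PV^\star\le\hat PV^{M^+}+2b$. Therefore
$$\begin{aligned}
Q^\star(x)-Q^\pi(x)=P(V^\star-V^\pi)&\overset{(i)}\le2\hat P(V^\star-V^\pi)+2\lambda/n\\
&\le4b+2\hat P(V^{M^+}-V^\pi)_++2\lambda/n\\
&\overset{(ii)}\le4b+4e+4\lambda/n\overset{(iii)}\le w+8y\le16y,
\end{aligned}$$
where (i) uses (E6), (ii) uses (E6) and (7), and (iii) uses (8). Adding $\Delta(x)\le2w\le16y$ gives $R\le32y$. ∎

**Lemma B.3** (Many probes). *Suppose probes $k_0,\dots,k_1$ all take place in a set $\mathcal U\subseteq\mathcal X$. Let $K$ be their number, $Y=\sum_{k=k_0}^{k_1}y_k$ and $\kappa=2+\log k_1$. Then*
$$K\le\frac{16Y}{\gamma_{\min}},\qquad Y\lesssim\kappa\Big[\sum_{x\in\mathcal U}\Big(\frac{\iota_{k_1}}{\gamma(x)}+\lambda\Big)+\frac{CL}{\gamma_{\min}}\Big].$$

*Proof.* The first claim follows from $\gamma_{\min}\le2w_k\le16y_k$.

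Let $G$ denote the sum over $\mathcal U$. At a fixed triple the counts $n_k$ are distinct, so the terms $1/\max\{n_k,1\}$ sum to at most $\kappa$. Lemma A.1 and the first claim give
$$Y\le\kappa G+8C+4H\iota_{k_1}+72\sqrt{CL\kappa Y/\gamma_{\min}}.$$
The last term is at most $Y/2+2592\,CL\kappa/\gamma_{\min}$. Since $\iota_{k_1}\lesssim L\kappa$, rearranging proves the second claim. ∎

*Proof of Theorems 4.1 and 4.3.* Let $Z=HdANL/\gamma_{\min}\ge4$, and note that $\lambda\lesssim L+\log Z$. If at least $K$ probes occur, Lemma B.3 with $k_0=1$, $k_1=K$ and $\mathcal U=\mathcal X$ gives $K\lesssim(2+\log K)^2Z^2$. Hence the number of probes is finite, and throughout the run
$$\kappa\lesssim\log Z,\qquad\iota_k\lesssim\log Z+\log(1/\delta).\tag{9}$$
By Lemmas B.1 and B.2 and (E7), $\mathcal R(\infty)\le64\sum_ky_k+2L$. Using Lemma B.3, (9) and $\gamma(x)\le1$, we obtain
$$\mathcal R(\infty)\lesssim\log Z\,\Big[\sum_{x\in\mathcal X}\frac{\log Z+\log(1/\delta)}{\gamma(x)}+NAL+\frac{HdAL}{\gamma_{\min}}\Big].$$

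For Theorem 4.3, use $\gamma(x)\ge2\varepsilon$. In Theorem 4.1, a sub-optimal action has $\gamma(x)=\Delta(x)$, and the optimal action has $\gamma(x)$ equal to the smallest positive gap at its state. Thus $\gamma_{\min}=\Delta_\star$, $\log Z=\Lambda$ and $\sum_{x\in\mathcal X}1/\gamma(x)\le2\sum_{x\in\mathcal X:\Delta(x)>0}1/\Delta(x)$. ∎

## C THE CRITICAL EPISODE

*Proof of Theorem 4.2.* We work on $\mathcal E$. Let $O_k$ be the set of pairs $(h,s)$ with $s\in\mathcal S_h^\star$ that are open for $\mathcal M_k$. Plausible sets and widths can only shrink, so $O_{k+1}\subseteq O_k$. Once $O_k$ is empty, Lemma B.1 shows that all further episodes are optimal.

For $0\le j\le\log_2N$, let phase $j$ consist of the episodes that start with $2^j\le|O_k|<2^{j+1}$. Its probes are consecutive and involve at most $2^{j+1}A$ triples. By Lemma B.3, (9) and $\iota_k,\lambda\lesssim L\Lambda$, their number satisfies
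$$K_j\lesssim\Lambda^2(2^j+Hd)AL/\Delta_\star^2.$$

The algorithm follows the unique optimal actions until it meets $O_k$. An episode therefore contains a probe with the same probability that an optimal trajectory meets $O_k$. In phase $j$, some step has at least $\max\{1,2^j/H\}$ open states in $O_k$. Visits to these states are disjoint events, each of probability at least $p$. Hence $\mathbb E[I_t|\mathcal F_{t-1}]\ge p\max\{1,2^j/H\}$.

A nonempty phase starts with the first episode that uses some $\mathcal M_{k_0}$. By (E8), its length is at most
$$\frac{2K_j+2\iota_{k_0}}{p\max\{1,2^j/H\}}\lesssim\Lambda^2\frac{HdAL}{p\Delta_\star^2}.$$
There are at most $1+\log_2N\lesssim\Lambda$ phases, which proves the theorem. ∎

## D LOWER BOUNDS

We use the second-moment method for testing against a mixture [Ingster and Suslina, 2003]. The third class uses a tree with waiting states, in the spirit of Domingues et al. [2021]. Set $g=2\Delta_0\le1/32$ and $J_0=\lfloor e^{L_0/2}\rfloor$.

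**Common Structure** There are $S$ *corridor* states and three states named *win*, *lose* and *dead*. The only nonzero rewards are $r_H(\text{win},1)=1$ and $r_H(\text{lose},1)=1/2$. Action 1 keeps win and lose in place. Every transition that we do not specify leads to dead.

A *$q$-coin* is a transition to win with probability $q$ and to lose otherwise. Its optimal value is $(1+q)/2$. A difference in winning probability therefore gives a gap of half that size.

The initial state is uniform on the corridor. In the corridor, action 1 draws a new uniform corridor state at steps $h\le H-2$, and tosses a $1/2$-coin at step $H-1$. Always playing action 1 has value $3/4$.

Each class designates some corridor triples with $h\le H-2$ and $a\ge2$ as *exits*. An episode that takes an exit is an *excursion*. Each class also has $B\le HdAS\le e^{L_0/100}$ *sites*, and each excursion *tests* at most one site. The class consists of $M_0$ and alternatives $M_{i,j}$, for $i\in[B]$ and $j\in[J]$ with $J\le J_0$. Its size is $1+BJ\le e^{L_0}$.

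In all three classes the following will hold.

- Under $M_0$, every exit has gap at least some $g_0>0$. Hence $p=1/S$ and $N=S(H-1)+2\le SH$.
- Every alternative has optimal value greater than $3/4$.
- The transitions of each alternative are absolutely continuous with respect to those of $M_0$, and differ from them only during excursions.

**A Testing Lemma** Fix an integer $n\ge1$ and a site $i$. Stop the run at the end of the first episode by which either $i$ has been tested $n$ times or $Bn$ excursions have occurred. Let $Z_{j,m}$ be the product of the likelihood ratios of $M_{i,j}$ to $M_0$ over the first $m$ excursions of the stopped run, or over all of them if there are fewer.

The state spaces are finite, so these products are bounded. By bounded convergence, $Z_{j,Bn}$ is the likelihood ratio of the entire stopped run, even if it never stops. Put $\bar Z=J^{-1}\sum_jZ_{j,Bn}$. A subscript $0$ refers to the law under $M_0$.

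**Lemma D.1.** *Let $q_t$ be the conditional probability of an excursion in episode $t$ given $\mathcal F_{t-1}$. If the algorithm is consistent and $\mathrm{Var}_0(\bar Z)\le0.04$ for every site, then*
$$\Pr\nolimits_0\Big(\sum_tq_t>Bn/20\Big)\ge1/2.$$
*On this event, $\mathcal R(\infty)\ge g_0Bn/20$.*

*Proof.* Let $D$ be the total number of excursions, and let $E_i$ be the event that the run for site $i$ never stops. On $E_i$ we have $D<\infty$. The conditional Borel–Cantelli lemma then gives $\sum_tq_t<\infty$ almost surely.

The value of $\pi_t$ is at most $3/4+q_t$. Under any alternative, $E_i$ therefore implies linear regret, so it has probability at most $0.1$. Averaging over $j$ gives
$$\Pr\nolimits_0(E_i)\le0.1+\tfrac12\mathbb E_0|\bar Z-1|\le0.2.$$
If $D<Bn/2$, then at least $B/2$ of the events $E_i$ occur. Markov's inequality gives $\Pr_0(D<Bn/2)\le0.4$.

Next, count only the excursions in episodes $t$ with $q_1+\dots+q_t\le Bn/20$. This condition is predictable, so the count has expectation at most $Bn/20$. Hence $\Pr_0(D\ge Bn/2,\ \sum_tq_t\le Bn/20)\le0.1$. This proves the first claim. The second holds because the regret of episode $t$ under $M_0$ is at least $g_0q_t$. ∎

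To bound the variance, let $\xi_j$ be the likelihood ratio of a single excursion. Suppose that $\mathbb E_0Z_{j,m}^2\le b$ for all $j,m$. Suppose also that, given the history through the exit action,
$$\mathbb E_0\Big(\sum_jc_j(\xi_j-1)\Big)^2\le v\sum_jc_j^2\qquad\text{for all real }c_1,\dots,c_J.$$
The martingale $J^{-1}\sum_jZ_{j,m}$ has $Bn$ orthogonal increments. Taking $c_j=Z_{j,m-1}/J$ for each of them gives
$$\mathrm{Var}_0(\bar Z)\le Bn\,v\,b/J.\tag{10}$$
In each class we obtain $b$ from the fact that $Z_{j,m}^2$, divided by the product of bounds on the conditional second moments of its factors, is a supermartingale.

*Proof of Theorem 5.1.*

**First Class** All corridor triples with $h\le H-2$ and $a\ge2$ are exits. Each is a site and is tested by taking it, so $B=S(H-2)(A-1)$. Let $J=1$. Under $M_0$, every exit tosses a $(1/2-g)$-coin. Under $M_{i,1}$, exit $i$ tosses a $(1/2+g)$-coin instead. All positive gaps are at least $g/2$, and $g_0=\Delta_0$.

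A test of $i$ has a likelihood ratio with second moment $1+4g^2/(1/4-g^2)\le1+17g^2$. Other excursions have ratio one. With $n=\lfloor1/(500g^2)\rfloor\ge2$, we get $\mathrm{Var}_0(\bar Z)\le e^{0.034}-1<0.04$. Lemma D.1 gives $\mathcal R(\infty)\gtrsim SHA/\Delta_0$.

**Second Class** Keep the same exits and sites, and let $J=J_0$. Under $M_0$, every exit leads to a random state $y\in\{-1,0,1\}^J$. Its coordinates are independent, with $\Pr(y_j=1)=\Pr(y_j=-1)=1/(2B)$. At $y$, action 1 tosses a $2/5$-coin and action 2 tosses a $1/3$-coin. Thus $g_0=1/20$.

The model $M_{i,j}$ makes two changes. Exit $i$ draws $y$ conditionally on $y_j\ne0$, and action 2 at $y$ tosses a $(1+y_j)/3$-coin. The best winning probability after exit $i$ becomes $\frac12(\frac23+\frac25)=\frac8{15}$. After any other exit it is $\frac25+\frac2{15B}\le\frac{13}{30}$. All positive gaps are therefore at least $1/60\ge\Delta_0$.

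The likelihood ratio of an excursion is $\xi_j=\alpha_j(1+y_j\zeta)$. Here $\alpha_j=B|y_j|$ if exit $i$ was taken, and $\alpha_j=1$ otherwise. If action 2 is played at $y$, then $\zeta=1$ on a win and $\zeta=-1/2$ on a loss. Otherwise $\zeta=0$. Given $y$ and the action, $\zeta$ has mean zero and second moment at most $1/2$.

It follows that the conditional second moment of $\xi_j$ is at most $3B/2$ after exit $i$, and at most $1+1/(2B)$ after other exits. Since $(3B/2)^n(1+1/(2B))^{Bn}\le(3B)^n$, we may take $b=(3B)^n$. Moreover,
$$\sum_jc_j(\xi_j-1)=\sum_jc_j(\alpha_j-1)+\zeta\sum_jc_j\alpha_jy_j.$$
The two terms are uncorrelated. By independence of the coordinates, each has second moment at most $B\sum_jc_j^2$, so we may take $v=2B$.

Choose $n=\lfloor L_0/(8\log(3B))\rfloor\ge6$. Then (10) gives
$$\mathrm{Var}_0(\bar Z)\le2B^2ne^{L_0/8}/J\le4L_0e^{-L_0/3}<0.04.$$
Lemma D.1 gives $\mathcal R(\infty)\gtrsim SHAL_0/\log(SHA)$.

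**Third Class** Let $J=J_0$. Let $W=2^k$ be the largest power of two with $2W+4\le d$, so that $W\ge d/12$. The only exit is action 2 at the first corridor state at step 1. It leads to the root of a binary tree of depth $k$. A node at depth $l<k$ is used only at step $l+2$, where actions 1 and 2 select its children.

At a leaf $u$ and a step $h\in\{k+2,\dots,H-2\}$, action 1 stays at $u$. Action 2 moves to a state $(u,y)$, with $y$ uniform on $\{-1,1\}^J$. Under $M_0$, action 1 at $(u,y)$ tosses a $(1/2-g)$-coin, and every other action tosses a $q$-coin with $q=1/2-2g$. Thus $g_0=\Delta_0$.

A site is a triple $(h+1,u,a)$ with $h$ as above and $a\ge2$. It is tested by playing $a$ at a state $(u,y)$ at step $h+1$. Hence
$$B=W(H-k-3)(A-1)\ge HdA/48.$$
Under $M_{i,j}$, site $i$ tosses a $(q+5gy_j)$-coin. Leaving the corresponding leaf at the corresponding step then gives winning probability $\frac12(\frac12+3g)+\frac12(\frac12-g)=\frac12+g$. The route that does so is unique, and every other route from the exit wins with probability at most $\frac12-g$. All positive gaps are at least $g/2$.

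Here $\xi_j=1$ unless site $i$ is tested. If it is, then $\xi_j=1+y_j\zeta$ with $\zeta=5g(\mathbf 1\{\text{win}\}-q)/(q(1-q))$. Given $y$ and the test, $\zeta$ has mean zero and second moment
$$\theta=\frac{25g^2}{q(1-q)}\le102g^2.$$
We may therefore take $b=(1+\theta)^n$. Since $\mathbb E(\sum_jc_jy_j)^2=\sum_jc_j^2$, we may take $v=\theta$, even though the decision to test can depend on $y$.

Choose $n=\lfloor L_0/(8\theta)\rfloor\ge1$. Then (10) gives $\mathrm{Var}_0(\bar Z)\le BL_0e^{L_0/8}/(8J)<0.04$. Lemma D.1 gives $\mathcal R(\infty)\gtrsim HdAL_0/\Delta_0$.

In this class $q_t\le1/S$, and $q_t>0$ makes $\pi_t$ sub-optimal under $M_0$. On the event of Lemma D.1 we therefore also have $\tau\ge SBn/20\gtrsim HdAL_0/(p\Delta_0^2)$.

**Remaining Properties** In each model and at each step, all next-state laws are mixtures of a fixed list of distributions. The list consists of the uniform corridor law, the point masses on win, lose and dead, and at most $0$, $2$ or $2W$ further laws in the three classes. The mixture weights are features of dimension at most $d$ and norm at most one. All state spaces are finite. Finally, the comparisons above are strict at every state reached by optimal play, so Assumption 3.3 holds in every model. ∎

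## E AUXILIARY RESULTS

**Lemma E.1** (Multiplicative concentration). *Let $X_i\in[0,1]$ be adapted, with conditional means $\mu_i$, and let $u>0$. Each of the following holds for all $n$ simultaneously, with probability at least $1-e^{-u}$:*
$$\sum_{i\le n}X_i\le2\sum_{i\le n}\mu_i+u,\qquad\sum_{i\le n}\mu_i\le2\sum_{i\le n}X_i+2u.$$

*Proof.* By convexity, the conditional means of $e^{X_i}$ and $e^{-X_i}$ are at most $e^{2\mu_i}$ and $e^{-\mu_i/2}$. Apply Ville's inequality to the two resulting supermartingales. ∎

The next lemma is the barycentric spanner argument of Awerbuch and Kleinberg [2008]. For related coverage bounds in low-rank MDPs, see Huang et al. [2023] and Amortila et al. [2024].

**Lemma E.2** (Envelope). *Under Assumption 3.1, there are measures $\nu_h$ of mass at most $2d$ with $\nu_1=d_1$ and $P^\star_h(\cdot|s,a)\le\nu_{h+1}$ for all $h<H$ and all $s,a$.*

*Proof.* The features at step $h$ are bounded and span a space of dimension $d'\le d$. Choose $d'$ of them, $\phi^\star_h(s_i,a_i)$, whose absolute determinant in that space is at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Take $\nu_{h+1}=2\sum_iP^\star_h(\cdot|s_i,a_i)$. ∎

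The last lemma is the potential argument of Xie et al. [2023].

**Lemma E.3** (Potential). *Let $m_1,\dots,m_K\le\nu$ be measures, where $\nu$ has mass at most $C$. Let $0\le f_k\le2$ satisfy $\sum_{l<k}m_lf_k^2\le\beta$ for all $k$. Then $\sum_km_kf_k\le4C+\sqrt{2C\beta K\log K}$.*

*Proof.* Let $u_k=dm_k/d\nu\in[0,1]$ and $U_k=\sum_{l<k}u_l$. Pointwise, $\sum_ku_k\mathbf 1\{U_k<1\}\le2$. The sets $\{U_k<1\}$ therefore contribute at most $4C$.

Where $U_k\ge1$, we have $u_k^2/U_k\le u_k/U_k\le2\log(U_{k+1}/U_k)$. These terms sum over $k$ to at most $2\log K$. By the Cauchy–Schwarz inequality, the remaining contribution is at most
$$\Big(\sum_k\int_{U_k\ge1}\frac{u_k^2}{U_k}\,d\nu\Big)^{1/2}\Big(\sum_k\int U_kf_k^2\,d\nu\Big)^{1/2}\le\sqrt{2C\log K}\,\sqrt{\beta K}.\qquad∎$$
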